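# Sharp Thresholds for Linear Programs on the Face Cycles of a Biconnected Planar Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutzel and Weiskircher describe the combinatorial embeddings of a biconnected planar graph by an integer linear program with one variable for each of the $N$ possible face cycles. We determine how far its linear relaxation can be improved in these variables, when the objective is to maximize a nonnegative weight on the faces.

The relaxation has worst-case integrality gap exactly 4, and $2N$ constraints suffice for this gap. On suitable $n$-vertex graphs of maximum degree four, every linear system in the same variables with gap at most $4-\varepsilon$ has $2^{2^{\Omega(n)}}$ constraints, for any fixed $\varepsilon>0$.

For maximum degree three the program can be improved. We give $2N$ constraints whose gap is at most $\alpha^*$, the supremum of the fractional vertex-arboricity of planar graphs, which lies between $2.08$ and $2.5$. Gap $\alpha^*-\varepsilon$ again requires doubly exponentially many constraints. For series-parallel graphs the two thresholds are $3$ and $3/2$.

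## 1 Introduction

A *combinatorial embedding* of a planar graph records the clockwise order of the edges around each vertex in a crossing-free drawing. If the graph $G$ is biconnected, every face is bounded by a simple cycle. We direct this cycle so that the face is on its left and call it a *face cycle*. Let $C(G)$ be the set of directed cycles that are face cycles in at least one embedding, and let $N=|C(G)|$.

Given weights $w\ge0$ on $C(G)$, we look for an embedding whose face cycles have the largest total weight, denoted $\mathrm{opt}(w)$. The problem comes from graph drawing and is NP-hard [12]. Mutzel and Weiskircher [9] formulated it as an integer linear program with a variable $x_c$ for each $c\in C(G)$. In their experiments on graphs of maximum degree four, the programs were small and were solved within seconds. Da Lozzo and Rutter [4] later gave combinatorial approximation algorithms for an explicit list of desired cycles, with ratio $4+\varepsilon$ in general and 2 for series-parallel graphs.

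In this paper we ask what can be gained by choosing better constraints. A *relaxation* for $G$ is any finite system of linear equations and non-strict inequalities in the variables $x_c$ that holds for the incidence vectors of all embeddings. Its coefficients are arbitrary, and it need not be efficiently computable. It has *gap at most $\rho$* if $w\cdot x\le\rho\,\mathrm{opt}(w)$ for all its solutions $x$ and all $w\ge0$.

For each class of graphs in Table 1 there is a sharp threshold $\tau$. Gap $\tau$ is always achieved with $2N$ constraints. In the worst case, gap $\tau-\varepsilon$ needs a number of constraints that is doubly exponential in the number of vertices.

| biconnected graphs | maximum degree 3 | degree bound $\Delta\ge4$, or no bound |
|---|---|---|
| planar | $\alpha^*$ | $4$ |
| series-parallel | $3/2$ | $3$ |

*Table 1: The threshold $\tau$.*

The constant $\alpha^*$ comes from graph coloring. The *fractional vertex-arboricity* $\mathrm{va}(H)$ of a graph $H$ is the least total weight that can be put on vertex sets inducing forests so that every vertex is covered with weight at least 1. We write $\alpha^*$ for its supremum over simple planar graphs. Bonamy, Kardoš, Kelly and Postle [2] conjectured that $\alpha^*=2$, but Naserasr, Pham, Pujol and Zhou [10] proved $\alpha^*\ge52/25$. Borodin's acyclic 5-coloring theorem [3] gives $\alpha^*\le5/2$. We do not determine $\alpha^*$, and our proofs do not depend on its value.

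The relaxation of [9] attains the right column of the table. So on the degree-four graphs for which it was implemented, its worst-case gap is optimal among all systems of less than doubly exponential size in its variables. For maximum degree three it is not optimal, and we give equations that make it so. On series-parallel graphs of degree four, no such system matches the ratio 2 of [4].

Exponential lower bounds for formulations without additional variables were proved for other problems by Kaibel and Weltge [6] and, for approximate formulations, by Kolliopoulos and Moysoglou [7]. We follow their general plan of exhibiting many points of which each valid inequality removes only a few. The use of a 4-coloring of the faces is taken from the analysis in [4]. Our equations for degree three are local consistency constraints of the kind used for graphical models, where they are known to be exact on forests [11]. We know of no earlier lower bound on the size of approximate formulations for planar embeddings, and of no earlier connection between this problem and vertex-arboricity.

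Section 2 recalls SPQR-trees. Section 3 constructs the small relaxations and the hard graphs. Section 4 proves the main theorem, and Section 5 draws consequences for the program of [9], for minimization and for additional variables.

## 2 SPQR-trees

Let $G$ be simple, biconnected and planar. We use its SPQR-tree [5], without Q-nodes. Each node has a *skeleton*:

1. The skeleton of an **S-node** is a cycle. It has one embedding, in which both directed cycles are face cycles.
2. The skeleton of a **P-node** consists of at least three parallel edges. Its embeddings are the cyclic orders of these edges.
3. The skeleton of an **R-node** is simple and triconnected. It has two embeddings, which are mirror images and have no directed face cycle in common.

Each tree edge $\mu\nu$ pairs a *virtual edge* of the skeleton of $\mu$ with one of the skeleton of $\nu$. Gluing the skeletons along these pairs and deleting the virtual edges gives $G$. No two S-nodes are adjacent. The graph is *series-parallel* if there is no R-node. As in [9], P- and R-nodes are called *decision nodes*. The embeddings $\Pi$ of $G$ correspond bijectively to the choices of an embedding $\Pi_\mu$ for every skeleton [5].

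A *dart* is an edge together with a direction. Each skeleton edge represents a subgraph of $G$. A directed cycle $c$ of $G$ *visits* $\mu$ if it is not contained in the subgraph represented by a single edge of the skeleton of $\mu$. Replacing its paths through these subgraphs by darts then gives a directed cycle $c^\mu$ of the skeleton, its *projection*. The nodes visited by $c$ form a nonempty subtree, and we say that $c$ *crosses* the edges of this subtree. It crosses a tree edge at $\mu$ exactly when $c^\mu$ uses the corresponding virtual edge.

Gluing two embedded graphs along a virtual edge $uv$ merges the face containing the dart $(u,v)$ on one side with the face containing $(v,u)$ on the other, and vice versa. All other faces are unchanged. Induction over the tree gives the following standard fact, which also underlies [9].

**Fact 1** *A directed cycle $c$ is a face cycle of $\Pi$ if and only if $c^\mu$ is a face cycle of $\Pi_\mu$ for every node $\mu$ that $c$ visits. Each face cycle of $\Pi_\mu$ is the projection of exactly one face cycle of $\Pi$.*

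## 3 Construction of the relaxations and of the hard graphs

### 3.1 Intuition

Two faces that run along opposite sides of a chain of parallel components must make compatible choices in each component.

If the maximum degree is three, the choice of one face determines that of the other. This can be expressed by equations, which let us realize the faces in any induced forest of the dual. Conflicts around cycles of the dual remain.

If degree four is allowed, compatibility can express that two sets are disjoint. A small system then misses even conflicts between two adjacent faces, and we can only count on independent sets of the dual.

### 3.2 The skeleton system

For a directed cycle $d$ of the skeleton of $\mu$, let $x(\mu,d)$ be the sum of $x_c$ over all $c\in C(G)$ with $c^\mu=d$. The *skeleton system* consists of

$$x_c\ge0\qquad\text{for all }c\in C(G),\tag{1}$$

$$\sum_{d\ni e}x(\mu,d)=1\qquad\text{for every node }\mu\text{ and every dart }e\text{ of its skeleton},\tag{2}$$

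$$x(\mu,d)=x(\mu,d')\qquad\text{for face cycles }d,d'\text{ of the same embedding of an R-node }\mu.\tag{3}$$

It is a relaxation by Fact 1.

At an R-node, (2) and (3) give a probability distribution $p_\mu$ on the two embeddings such that $x(\mu,d)=p_\mu(z)$ for every face cycle $d$ of the embedding $z$.

At a P-node with poles $u,v$, let $d_{ij}$ go from $u$ to $v$ along edge $i$ and return along edge $j$. Then (1) and (2) say that the numbers $x(\mu,d_{ij})$ form a doubly stochastic matrix with zero diagonal. By Birkhoff's theorem it is a convex combination of permutations without fixed points. If the skeleton has three edges, these permutations are its two embeddings, and we get a distribution $p_\mu$ as for an R-node.

### 3.3 Additional equations for maximum degree three

Let $G$ have maximum degree three. Every P-node then has three edges. No two decision nodes are adjacent, since an end of their common virtual edge would have degree at least four in $G$. So every tree edge joins an S-node to a decision node, and every decision node has two embeddings, with no directed face cycle in common.

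A *state* of an S-node $\sigma$ is a choice of an embedding for each neighbor of $\sigma$. A cycle $c\in C(G)$ that visits $\sigma$ visits every neighbor $\mu$, and $c^\mu$ is a face cycle of exactly one embedding of $\mu$. Thus $c$ determines a state of $\sigma$.

Call the two directions around the skeleton of $\sigma$ positive and negative. Let $C^+_\sigma(\xi)$ and $C^-_\sigma(\xi)$ be the sets of cycles that visit $\sigma$ in these directions and determine the state $\xi$. The *state equations* are

$$\sum_{c\in C^+_\sigma(\xi)}x_c=\sum_{c\in C^-_\sigma(\xi)}x_c\qquad\text{for every S-node }\sigma\text{ and every state }\xi.\tag{4}$$

For an embedding, both sides are 1 if it induces $\xi$ and 0 otherwise. So (1)–(4) is a relaxation. We denote the common value in (4) by $p_\sigma(\xi)$. By (1) and (2), $p_\sigma$ is a probability distribution.

### 3.4 The hard graphs

Let $H$ be a simple plane triangulation with $h\ge3$ vertices and $r$ edges, and let $K$ be its plane dual. The graph $K$ is cubic. It consists of three parallel edges if $h=3$ and is triconnected otherwise. We identify the faces of $K$ with the vertices of $H$, and the edges of $K$ with those of $H$. We direct each edge of $K$ arbitrarily, so that it has a left and a right face.

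A *bead* consists of two poles joined by $k\in\{2,3\}$ paths of length two, numbered $1,\dots,k$. To obtain $G(H,k,m)$, replace every edge of $K$ by a chain in which $m+1$ single edges alternate with $m$ beads. This graph is simple, biconnected and planar. It has maximum degree $k+1$ and $2h-4+(k+2)mr$ vertices, and it is series-parallel if $h=3$.

One of its skeletons is $K$. An embedding is *standard* if it induces the given embedding of $K$. A standard embedding is specified by a left-to-right order of the paths in every bead. Its face cycles are:

- $k-1$ *short cycles* inside each bead;
- one *long cycle* for each $v\in V(H)$, which follows the boundary of $v$ and takes the outermost path on its side of each bead.

By Fact 1, long cycles are face cycles only in standard embeddings.

For $k=2$ we call all standard embeddings *admissible*. For $k=3$ a standard embedding is admissible if each bead has one of the orders $123$, $213$, $132$. Let $L$ be the set of long cycles of admissible embeddings. We write a vector $y\in\mathbb R^L$ as $(y_v)_{v\in V(H)}$, where $y_v$ holds the coordinates of the long cycles of $v$. An inequality in $y$ is *valid* if all admissible embeddings satisfy it.

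On admissible embeddings, the indicator of each order of a bead is an affine function of $y$. For $k=2$, the order is determined by the path used by the left face. For $k=3$, it is $213$ if the left face uses path 2, it is $132$ if the right face does, and otherwise it is $123$. Hence there is an affine map $\Lambda:\mathbb R^L\to\mathbb R^{C(G)}$ that recovers the incidence vector of every admissible embedding from its restriction to $L$. We choose $\Lambda$ to keep the coordinates in $L$ and to vanish on cycles that occur in no admissible embedding. Substituting $x=\Lambda(y)$, and writing each equation as two inequalities, gives:

**Fact 2** *Suppose $G(H,k,m)$ has a relaxation with $M$ constraints and gap at most $\rho$. Then there are at most $2M$ valid inequalities whose common solutions $y$ satisfy $w\cdot y\le\rho\,\mathrm{opt}(w)$ for every $w\ge0$ supported on $L$.*

Here $\mathrm{opt}(w)$ is still taken over all embeddings.

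## 4 The main theorem and its proof

**Theorem 1** *Let $\mathcal G$ be one of the classes in Table 1 and let $\tau$ be its entry.*

*(a) Every $G\in\mathcal G$ has a relaxation with at most $2N$ constraints and gap at most $\tau$.*

*(b) For every $\varepsilon>0$ there is a $\gamma>0$ with the following property. For all sufficiently large $n$, there is a graph $G\in\mathcal G$ with at most $n$ vertices such that every relaxation for $G$ with gap at most $\tau-\varepsilon$ has at least $2^{2^{\gamma n}}$ constraints.*

We divide the proof into five lemmas. The first three give (a) and the last two give (b).

**Lemma 1** *Let $x\ge0$ and $\alpha\ge1$. Suppose that for each node $\mu$ there is a random set $X_\mu\subseteq C(G)$ of cycles visiting $\mu$ such that:*

1. *the projections of the members of $X_\mu$ are always face cycles of a common embedding of the skeleton;*
2. *$\Pr[c\in X_\mu]=x_c/\alpha$ for every $c$ visiting $\mu$;*
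3. *for every tree edge $\mu\nu$, the subsets of $X_\mu$ and $X_\nu$ formed by the cycles crossing it have the same distribution.*

*Then $w\cdot x\le\alpha\,\mathrm{opt}(w)$ for all $w\ge0$.*

**Proof:** Root the tree and draw the sets from the root downwards. Draw each set conditioned on agreeing with that of its parent on the cycles crossing the edge between them. By condition 3 this is possible and preserves the distribution of each $X_\mu$.

Let $X=\bigcup_\mu X_\mu$. Since the nodes visited by a cycle form a subtree, each $c\in X$ lies in $X_\mu$ for every $\mu$ that it visits. Hence $\Pr[c\in X]=x_c/\alpha$. Embed each skeleton as in condition 1. By Fact 1, all members of $X$ are face cycles of the resulting embedding of $G$. Thus $\mathrm{opt}(w)\ge\mathbb E\,w(X)=w\cdot x/\alpha$. ■

**Lemma 2** *The skeleton system has gap at most 4, and at most 3 if $G$ is series-parallel.*

**Proof:** Let $\alpha$ be 4 or 3 accordingly, and let $x$ satisfy (1)–(3). For each node $\mu$ we draw a family $D$ of directed skeleton cycles with $\Pr[d\in D]=x(\mu,d)$. We color $D$ with $\alpha$ colors so that cycles sharing an edge get different colors.

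- At an S-node, $D$ consists of the two directed cycles.
- At an R-node, $D$ is the set of face cycles of an embedding drawn from $p_\mu$. The coloring exists by the Four Color Theorem [1].
- At a P-node, $D$ is the set of cycles $d_{i\pi(i)}$ for a permutation $\pi$ drawn from the Birkhoff decomposition. Each shares an edge with at most two others, so three colors suffice.

Pick one of the $\alpha$ colors uniformly. For each $d\in D$ of this color, put into $X_\mu$ one cycle $c$ with $c^\mu=d$, chosen with probability $x_c/x(\mu,d)$. This gives condition 2 of Lemma 1.

Condition 1 is clear for S- and R-nodes. At a P-node the chosen projections are edge-disjoint, so we can place the two edges of each next to one another in the required order.

Finally, at most one member of $X_\mu$ crosses a given tree edge. The crossing subset therefore equals $\{c\}$ with probability $x_c/\alpha$ for each crossing cycle $c$, and is otherwise empty. This description is the same at both ends of the edge, which gives condition 3. ■

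**Lemma 3** *If $G$ has maximum degree three, then the system (1)–(4) has gap at most $\alpha^*$, and at most $3/2$ if $G$ is series-parallel.*

**Proof:** The claim is trivial if $G$ is a cycle, so assume there is a decision node. Let $x$ satisfy (1)–(4).

*An auxiliary planar graph.* For a decision node $\mu$, let $H_\mu$ be the dual of its skeleton. Its vertices are the undirected face boundaries, which are the same in both embeddings. It is simple and planar, and it is a triangle for a P-node. Each neighbor $\sigma$ of $\mu$ corresponds to a virtual edge and hence to an edge of $H_\mu$.

Take the disjoint union of the graphs $H_\mu$. For each S-node $\sigma$, identify all edges corresponding to $\sigma$ into one edge $e_\sigma$, matching their ends arbitrarily. The resulting graph $H_G$ can be built by attaching one $H_\mu$ at a time along a single edge. So it is simple and planar and contains every $H_\mu$. Put $\alpha=\mathrm{va}(H_G)\le\alpha^*$.

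If $G$ is series-parallel, each step joins a new vertex to both ends of an edge. Then $H_G$ has a proper 3-coloring in which any two color classes induce a forest, and so $\alpha\le3/2$.

By the definition of $\alpha$, there is a random set $A$ that induces a forest in $H_G$ and contains each vertex with probability at least $1/\alpha$. By discarding vertices at random, we make each of these probabilities exactly $1/\alpha$.

*The set $X_\mu$ for a decision node.* Draw $A$ and put $A_\mu=A\cap V(H_\mu)$. Independently, draw an embedding $z$ from $p_\mu$. For $f\in V(H_\mu)$, let $d_f$ be the corresponding face cycle of $z$. Given $z$ and $A_\mu$, we want to draw

- for each $f\in A_\mu$, a cycle $c_f$ with projection $d_f$, equal to $c$ with probability $x_c/p_\mu(z)$;
- for each neighbor $\sigma$, a state $\xi_\sigma$ that assigns $z$ to $\mu$, equal to $\xi$ with probability $p_\sigma(\xi)/p_\mu(z)$.

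These distributions are compatible. Suppose $f$ is an end of $e_\sigma$ and $\xi$ assigns $z$ to $\mu$. The cycles that project to $d_f$ and determine $\xi$ form one of the two sets $C^\pm_\sigma(\xi)$. The sign depends only on the dart of the virtual edge used by $d_f$, so the two ends of $e_\sigma$ have opposite signs. By (4), these cycles have total value $p_\sigma(\xi)$. Thus the state determined by $c_f$ has exactly the distribution required of $\xi_\sigma$. Conditioned on that state being $\xi$, the cycle $c_f$ has probabilities $x_c/p_\sigma(\xi)$ on $C^\pm_\sigma(\xi)$.

Form the bipartite graph that joins $f\in A_\mu$ to a neighbor $\sigma$ whenever $f$ is an end of $e_\sigma$. It is a forest, because $A_\mu$ induces a forest in $H_\mu$. Root each component, draw the value at the root from its required distribution, and proceed downwards:

- a child $\sigma$ of $f$ receives the state determined by $c_f$;
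- a child $f$ of $\sigma$ receives a cycle from the appropriate set $C^\pm_\sigma(\xi_\sigma)$, drawn afresh with probabilities $x_c/p_\sigma(\xi_\sigma)$.

By induction all values have their required distributions. Put $X_\mu=\{c_f:f\in A_\mu\}$. Condition 1 of Lemma 1 holds with the embedding $z$. Condition 2 holds because a cycle $c$ visiting $\mu$ determines $z$ and $f$, and is chosen with probability $\alpha^{-1}\cdot p_\mu(z)\cdot x_c/p_\mu(z)$.

*Agreement at the S-nodes.* Let $\sigma$ be a neighbor of $\mu$, and let $J\subseteq\{+,-\}$ be the set of signs of those ends of $e_\sigma$ that lie in $A$. Let $\beta_\sigma$ be the probability that both ends lie in $A$. Which end is positive depends on $z$. However, each end is the only one in $A$ with the same probability $1/\alpha-\beta_\sigma$. So $J$ is independent of $z$, and its distribution depends only on $\sigma$.

It follows that $\xi_\sigma$ has distribution $p_\sigma$ and is independent of $J$. At most one end of $e_\sigma$ is the parent of $\sigma$ in the bipartite forest. Hence, given $J$ and $\xi_\sigma$, the members of $X_\mu$ that visit $\sigma$ are independent. There is one from $C^j_\sigma(\xi_\sigma)$ for each $j\in J$, with probabilities $x_c/p_\sigma(\xi_\sigma)$.

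This distribution does not depend on the neighbor $\mu$, and we let $X_\sigma$ have it. Then condition 3 holds. At $\sigma$, condition 1 is trivial and condition 2 is inherited from any neighbor. Lemma 1 completes the proof. ■

For the lower bounds we use the Hoeffding and Chernoff inequalities [8]. If $Y$ is a sum of $\ell$ independent random variables with values in $[0,1]$, then for $\lambda>0$ and $0<\eta\le1$,

$$\Pr[Y\ge\mathbb EY+\lambda]\le e^{-2\lambda^2/\ell},\qquad\Pr[Y\le\mathbb EY-\lambda]\le e^{-\lambda^2/(2\mathbb EY)},\qquad\Pr[Y\ge(1+\eta)\mathbb EY]\le e^{-\eta^2\mathbb EY/3}.$$

**Lemma 4** *Consider $G(K_h,3,m)$ with $h\in\{3,4\}$. Let $0<\delta<1$ and $s=\lfloor\frac14(9/8)^{m/2}\rfloor\ge1$. For every system of at most $\frac12e^{\delta^2s/2}$ valid inequalities, there are a solution $y$ and weights $w\ge0$ supported on $L$ with $\mathrm{opt}(w)\le1$ and $w\cdot y\ge(1-\delta)h$.*

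**Proof:** Describe a long cycle of $v$ in $L$ by the set $S_v$ of beads in which it uses path 2. This can be any set of beads on the boundary of $v$. The admissible embeddings correspond exactly to the tuples $(S_v)$ of pairwise disjoint sets. In a uniformly random admissible embedding, $S_v$ contains each of its possible beads independently with probability $1/3$.

For each $v$, draw $s$ *samples* $S_v^1,\dots,S_v^s$ from this distribution, with all $hs$ samples independent. Let $\pi_v$ be their empirical distribution, and put

$$y_v=(1-\delta)\pi_v+\delta\,\mathbf 1_{\emptyset},$$

where $\mathbf 1_\emptyset$ is the point mass on the empty set.

Consider a valid inequality $\sum_v\sum_S\varphi_v(S)y_v(S)\le b$. We evaluate it only at points where each $y_v$ has total mass 1. So we may subtract a constant from each $\varphi_v$, adjust $b$, and assume $\varphi_v(\emptyset)=0$.

Let $\varphi_v^+=\max(\varphi_v,0)$. Replacing some sets by $\emptyset$ preserves disjointness. Therefore $\sum_v\varphi_v^+(S_v)\le b$ for every disjoint tuple, and in particular $0\le\varphi_v^+\le b$. Averaging over the admissible embeddings shows that

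$$Z=\frac1s\sum_{v,i}\varphi_v^+(S_v^i)$$

has expectation at most $b$. The left side of the inequality at $y$ is at most $(1-\delta)Z$. If $b=0$, the inequality holds. If $b>0$, a violation requires $Z>(1+\delta)b$, which has probability at most $e^{-2\delta^2s/h}\le e^{-\delta^2s/2}$. So $y$ solves the whole system with probability at least $1/2$.

Any two faces $u\ne v$ of $K$ share $m$ beads, so $S_u^i$ and $S_v^j$ are disjoint with probability $(8/9)^m$. The probability that some such pair is disjoint is at most $6s^2(8/9)^m\le3/8$.

Fix an outcome in which $y$ is a solution and no such pair is disjoint. Give weight 1 to the sampled cycles and 0 to all others. Then $w\cdot y\ge(1-\delta)h$. No embedding has path 2 outermost on both sides of a bead, and none has two long face cycles for the same $v$. So no embedding has two face cycles of weight 1. ■

For maximum degree three there is no counterpart of the empty set, and our points must satisfy the state equations exactly. We therefore need a different way to bound the coefficients of a valid inequality.

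By linear programming duality, there is a function $\omega\ge0$ on $V(H)$ with total $\mathrm{va}(H)$ such that every set inducing a forest has $\omega$-weight at most 1. We fix such an $\omega$.

**Lemma 5** *Fix $H$ and $0<\delta<1/2$, and let $m$ be sufficiently large. Consider $G(H,2,m)$, and put $\eta=\delta/h$ and $t=\lfloor2^{m/h}\rfloor$. For every system of at most $\frac13e^{\eta^2t/(2hr)}$ valid inequalities, there are a solution $y$ and weights $w$ supported on $L$ with*

$$\mathrm{opt}(w)\le1\qquad\text{and}\qquad w\cdot y\ge(1-2\delta)\,\mathrm{va}(H).$$

*Moreover, each $y_v$ is a probability distribution, and each long cycle of $v$ has weight $0$ or $\omega_v$.*

**Proof:** Put $q=2^m$. The orders of the beads on an edge $e$ form a *label* $a_e\in[q]$, and the admissible embeddings are the labelings $a\in[q]^{E(H)}$. The long cycles of $v$ correspond to the elements of $\Omega_v=[q]^{E(v)}$, where $E(v)$ is the set of edges of $H$ at $v$. The labeling $a$ has the long cycle $a|_{E(v)}$.

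Call $y$ *balanced* if each $y_v$ is a probability distribution on $\Omega_v$ under which every single label is uniform.

*Step 1: A normal form for valid inequalities.* Since each $y_v$ has total mass 1, we can absorb the constant term and write a valid inequality as $\sum_v\langle\varphi_v,y_v\rangle\ge0$. Validity means that

$$F(a)=\sum_v\varphi_v(a|_{E(v)})\ge0\qquad\text{for all labelings }a.$$

For uniformly random $a$, define the nonnegative quantities

$$\bar F=\mathbb EF,\qquad F_v=\mathbb E[F\mid a|_{E(v)}],\qquad F_e=\mathbb E[F\mid a_e].$$

We claim that

$$F=\sum_vF_v-\sum_eF_e+(r-h+1)\bar F,\tag{5}$$

and that every balanced $y$ satisfies

$$\sum_v\langle\varphi_v,y_v\rangle=\sum_v\langle F_v,y_v\rangle-(h-1)\bar F.\tag{6}$$

Both identities are linear in $\varphi$, so it suffices to check them when only one function $\varphi_u$ is nonzero. Then $F_u=\varphi_u$. For an edge $e=uv$ we have $F_v=F_e$, because $H$ is simple. All remaining $F_v$ and $F_e$ equal $\bar F$. This gives (5). It also gives $\langle F_v,y_v\rangle=\bar F$ for all $v\ne u$, and hence (6).

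If $\bar F=0$, then $F=0$, and by (6) every balanced point satisfies the inequality. Otherwise scale it so that $\bar F=1$. On balanced points it then reads

$$\sum_v\langle F_v,y_v\rangle\ge h-1.\tag{7}$$

*Step 2: Truncation.* Each $F_e$ is a nonnegative function with mean 1 on $q$ values, so $F_e\le q$. Thus

$$R=\sum_eF_e-(r-h+1)$$

satisfies $R\le rq$ and $\mathbb ER=h-1$. By (5) and $F\ge0$, we have $\sum_vF_v\ge R$ everywhere. Put $g_v=\min(F_v,rq)$. Then

$$\sum_vg_v\ge\min\Big(rq,\sum_vF_v\Big)\ge R.$$

Taking expectations, and using $\mathbb Eg_v\le\mathbb EF_v=1$, we obtain

$$h-1\le\sum_v\mathbb Eg_v\le h.\tag{8}$$

*Step 3: Sampling.* Put $s=qt$. For each $v$, draw $s$ uniform samples from $\Omega_v$, all independently, and let $\pi_v$ be their empirical distribution. A *closed chain* is a cycle of $H$ together with one sample at each of its vertices, such that the two samples at the ends of each cycle edge agree on the label of that edge. Let $\kappa$ be the number of cycles of $H$. We want three properties.

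(i) *For every $v$ and $e\in E(v)$, each value of the label of $e$ has probability at most $(1+\eta)/q$ under $\pi_v$.* Each value is expected to occur $t$ times. So (i) fails with probability at most $2rq\,e^{-\eta^2t/3}$, which is less than $1/3$ for large $m$.

(ii) *There are at most $3\kappa q$ closed chains.* A cycle of length $\ell\le h$ carries $s^\ell q^{-\ell}=t^\ell\le q$ closed chains in expectation. By Markov's inequality, (ii) fails with probability at most $1/3$.

(iii) *For every inequality of the system with $\bar F=1$, we have $\sum_v\langle g_v,\pi_v\rangle\ge h-1-\eta$.* Multiplied by $t/r$, the left side is a sum of independent variables in $[0,1]$. By (8), its mean lies between $(h-1)t/r$ and $ht/r$. A single inequality therefore fails with probability at most $e^{-\eta^2t/(2hr)}$, and (iii) fails with probability at most $1/3$.

Fix an outcome with all three properties.

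*Step 4: The solution.* Let $\pi_{v,e}$ be the distribution of the label of $e$ under $\pi_v$. Since $(1-\delta-\eta)(1+\eta)\le1-\delta$, property (i) shows that

$$\lambda_{v,e}(j)=\frac1\eta\Big(\frac{1-\delta}{q}-(1-\delta-\eta)\,\pi_{v,e}(j)\Big)$$

is nonnegative. It sums to 1 over $j\in[q]$. Let $\lambda_v$ be the product of these distributions over $e\in E(v)$, and let $u_v$ be the uniform distribution on $\Omega_v$. Then

$$y_v=(1-\delta-\eta)\,\pi_v+\delta\,u_v+\eta\,\lambda_v$$

defines a balanced point. Using $F_v\ge g_v\ge0$, $\langle F_v,u_v\rangle=1$ and (iii), we get

$$\sum_v\langle F_v,y_v\rangle\ge(1-\delta-\eta)(h-1-\eta)+\delta h\ge h-1+\delta-\eta h=h-1.$$

By (7), $y$ solves the whole system.

*Step 5: The weights.* Call a sample *free* if it lies in no closed chain. Give a long cycle of $v$ weight $\omega_v$ if it is the value of a free sample at $v$. All other cycles get weight 0.

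In a standard embedding, the vertices of $H$ whose long face cycle has positive weight induce a forest. Indeed, a cycle among them would give a closed chain of free samples. Other embeddings have weight 0. Hence $\mathrm{opt}(w)\le1$.

By (ii), at most $3\kappa q$ of the $qt$ samples at each vertex are not free. For large $m$ it follows that

$$w\cdot y\ge(1-\delta-\eta)(1-3\kappa/t)\,\mathrm{va}(H)\ge(1-2\delta)\,\mathrm{va}(H).\qquad■$$

**Proof of Theorem 1:** For (a), use Lemma 3 if the degree bound is three and Lemma 2 otherwise. Both systems consist of $N$ inequalities and a consistent set of equations in $N$ variables. At most $N$ of the equations are needed to imply the rest.

For (b), we may assume $\varepsilon<\tau$. If degree four is allowed, take $k=3$ and $H=K_\tau$, and choose $\delta$ with $(1-\delta)\tau>\tau-\varepsilon$.

If the degree bound is three, take $k=2$. In the series-parallel case let $H=K_3$, for which $\mathrm{va}(H)=3/2$. In the planar case let $H$ be a triangulation with $\mathrm{va}(H)>\alpha^*-\varepsilon$. One exists because every simple planar graph is a subgraph of a triangulation, and $\mathrm{va}$ is monotone under subgraphs. Choose $\delta$ with $(1-2\delta)\mathrm{va}(H)>\tau-\varepsilon$.

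Let $m$ be the largest integer for which $G(H,k,m)$ has at most $n$ vertices. This graph belongs to $\mathcal G$. Since $H$ and $\delta$ depend only on $\mathcal G$ and $\varepsilon$, we have $m=\Theta(n)$. Suppose a relaxation has $M$ constraints and gap at most $\tau-\varepsilon$. By Fact 2, $2M$ must exceed the bound of Lemma 4 or Lemma 5, respectively. Both bounds are $2^{2^{\Omega(m)}}$. ■

## 5 Consequences

We first locate the original program in Table 1.

**Corollary 1** *The linear relaxation of the program of Mutzel and Weiskircher has worst-case gap exactly 4 on biconnected planar graphs and exactly 3 on biconnected series-parallel graphs. Both values are attained by graphs of maximum degree three.*

**Proof:** Besides the bounds $0\le x_c\le1$, the program has three kinds of constraints [9, Section 3].

- Those lifted from single skeletons say that $(x(\mu,d))_d$ lies in the convex hull of the embeddings of the skeleton of $\mu$. They imply (2) and (3).
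- Choice constraints and their liftings bound by 1 a sum over cycles that cross one tree edge in the same direction. Like the bounds $x_c\le1$, they follow from (1) and (2).
- Center graph constraints and their liftings say that $\sum_dx(\mu,d)$ is the number of faces of the skeleton. They follow from those of the first kind.

The upper bounds thus follow from Lemma 2.

For the lower bounds, consider $G(K_h,2,2)$ with $h\in\{3,4\}$. Let $y_v$ be uniform on the long cycles of $v$ that obey the following rule. On an edge whose left face is $v$, the cycle uses equally numbered paths in the two beads. On an edge whose right face is $v$, it uses differently numbered paths. Give every short cycle the value $1/2$, and all remaining cycles the value 0.

The choice in any single bead is uniform. So all sums $x(\mu,d)$ are the same as for the average of the standard embeddings, and the point is feasible. Weight 1 on the supports of the $y_v$ gives it the value $h$. In a standard embedding, the two faces along an edge either both use equally numbered paths or both use differently numbered ones. Hence no embedding has two face cycles of weight 1. ■

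The problem can also be posed as minimizing a nonnegative cost. In that form there is no finite threshold.

**Corollary 2** *For every $\rho\ge1$ there is a $\gamma>0$ such that, for all large $n$, some biconnected series-parallel graph of maximum degree three with at most $n$ vertices has the following property. Every relaxation whose minimum is at least $1/\rho$ times the true minimum, for all nonnegative costs, has at least $2^{2^{\gamma n}}$ constraints.*

**Proof:** Take $G(K_3,2,m)$ with $\omega\equiv1/2$ and $\delta<1/(6\rho)$. Substitute $x=\Lambda(y)$ in the relaxation. If the resulting system is small enough for Lemma 5, let $y$ and $w$ be as in that lemma. Give cost 0 to the short cycles and to the cycles of positive weight, and cost 1 to all others. Every embedding has three face cycles that are not short, and at most two of them have positive weight. So it costs at least 1. The solution $\Lambda(y)$ costs $3-2\,w\cdot y\le6\delta<1/\rho$. ■

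A small number of additional variables does not help either.

**Corollary 3** *For the graphs of Theorem 1(b), consider a linear system with $M$ constraints in the variables $x_c$ and $\ell$ further real variables. If its projection to the $x_c$ is a relaxation with gap at most $\tau-\varepsilon$, then $(\ell+1)\log_2(2M)\ge2^{\gamma n}$.*

**Proof:** Write the system as $Ax+Bz\le b$ with at most $2M$ rows. By Farkas' lemma, the projection is described by one inequality for each extreme ray of the cone $\{\lambda\ge0:\lambda^{\mathsf T}B=0\}$. Such a ray is determined by its support, which has at most $\ell+1$ elements. There are at most $(2M)^{\ell+1}$ such supports, and Theorem 1(b) applies. ■

Thus polynomially many variables for rotations or flows still leave a doubly exponential number of constraints. Some restriction on additional variables is necessary. A graph of bounded degree has $2^{O(n)}$ embeddings, and one variable for each of them gives an exact formulation of size $2^{O(n)}$. For the same reason, the convex hull of the embeddings has at most $2^{2^{O(n)}}$ facets. So for bounded degree, Theorem 1(b) is optimal up to the constant $\gamma$.

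The value of $\alpha^*$ is not settled here. By Theorem 1, finding the best worst-case gap of a polynomial number (in $N$) of face-cycle constraints for graphs of maximum degree three is the same problem as finding the supremum of the fractional vertex-arboricity of planar graphs.
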